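\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\E{{\mathbb E}}
\def\e{\epsilon}
\def\A{{\mathcal A}}
\def\OO{{\mathcal O}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Equilibrium selection in a mean field game with private and social utility: two rigorous regimes and the failure of the underdog criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the binary mean field game of Dai Pra, Sartori and Tolotti, in which conformism competes with a private field $\pm\e$ over a horizon $T$. Those authors computed its phase diagram. On numerical evidence, they conjectured that the $N$-player feedback Nash equilibrium selects the coherent equilibrium that is cheapest for the underdog subpopulation. We identify the selected equilibrium in two regimes with multiple equilibria. The first exists for every initial mean $m_0\in(0,1)$: for $\e$ in an explicit nonempty set, it covers all horizons up to, and some way past, the first bifurcation. The second is $0.99\le\e<1$ and $0<m_0\le1$, with either $m_0\le2\e-1$ or $T\ge\frac12+4\sqrt{1-\e}$. It has no upper bound on $T$ and includes games with five equilibria. In both regimes the final empirical mean converges in probability to the smallest positive equilibrium, which is unpolarized. As a consequence, the underdog conjecture has counterexamples for every $m_0\in(0,1]$.

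\bigskip
\noindent\textbf{Keywords}: Mean field games; Equilibrium selection; Feedback Nash equilibria; Random field; Travelling waves

\medskip
\noindent\textbf{JEL Classification}: C73; D91 \qquad \textbf{MSC Classification}: 91A16; 60J27
\end{abstract}

\section{Introduction}

This paper concerns the large population limit of a continuous-time opinion game introduced in \cite{DST}. Each of $N$ players holds an opinion $\pm1$ and pays a quadratic cost for the rate at which she changes it. Her reward at the final time $T$ has two parts:
\begin{itemize}
\item a \emph{social} part, the product of her opinion and the average opinion;
\item a \emph{private} part, the product of her opinion and a fixed personal field $\pm\e$.
\end{itemize}
The $N$-player game has exactly one feedback Nash equilibrium. Its formal limit, a mean field game in the sense of \cite{LL,HMC}, has up to five equilibria. The main results of \cite{DST} count and classify them, but do not say which one describes a large finite population. That question is studied there by simulation. The resulting conjecture, called Property~3, is that the limit is the coherent equilibrium preferred by the \emph{underdogs}, the players whose field opposes the initial majority.

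The closest rigorous result is \cite{CDFP}, which solves the selection problem for $\e=0$; a related two-state model is treated in \cite{BZ}. In both, symmetry keeps the discontinuity of the limiting value function at the state with no majority, and the Nash dynamics does not cross it. For open-loop equilibria of diffusion models, minimizers of a potential are selected in linear-quadratic games \cite{DF,CDi} and, for generic initial data, in submodular potential games \cite{DJS}. Selection by vanishing common noise is studied in \cite{CDe}. For nondegenerate diffusions, limits of feedback equilibria are weak mean field equilibria \cite{La}, whereas in discrete models convergence to a mean field equilibrium can fail \cite{DGG}. None of these results covers the present game. Here the jump rates may vanish, and no symmetry locates the interface between polarized and unpolarized behavior.

We prove convergence to the smallest positive equilibrium in two regimes. Theorem~\ref{th1} reaches past the first bifurcation, under explicit inequalities on $(m_0,\e)$ that can be met for every initial mean $m_0\in(0,1)$. Theorem~\ref{th2} requires $0.99\le\e<1$ and covers, in particular, all $m_0\in(0,1]$ and all $T\ge0.9$. Each theorem contradicts Property~3 in part of its range. The counterexamples include, for suitable horizons, the values $m_0=0.25$ and $\e\in\{0.5,0.52\}$ simulated in \cite{DST}.

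On regions that the dynamics does not leave, we compare the $N$-player values with a smooth solution of the master equation. This method comes from \cite{CDLL,BC,CP} and was localized in \cite{CDFP}. The main step here is to show that such regions grow as the horizon increases. We do so with barriers in the form of travelling waves of width $1/N$. Comparison with travelling waves is a classical tool for reaction-diffusion equations \cite{FM}.

Section~\ref{s2} recalls the model, Section~\ref{s3} states the selection theorems, and Section~\ref{s4} applies them to the conjecture. Section~\ref{s5} concludes. The proofs are in the Appendix.

\section{The binary game}\label{s2}

Throughout, $0<\e<1$ and $0<m_0\le1$. Negative initial means are covered by symmetry.

\subsection{The $N$-player game}

Player $i$ has a state $x_i\in\{-1,1\}$ and a static field $y_i\in\{-\e,\e\}$. The initial states and the fields are independent, with means $m_0$ and $0$. Each player observes all states and fields, chooses her flipping rate $u_i\ge0$ in feedback form, and minimizes
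\[
\E\Big[\frac12\int_0^Tu_i^2\,dt-x_i(T)\big(m_N(T)+y_i\big)\Big],\qquad m_N=\frac1N\sum_jx_j .
\]
Let $\tau=T-t$ be the remaining time, and let $\nabla^j$ denote the increment caused by flipping $x_j$. The equilibrium payoffs $w_i(\tau,\mathbf x)$, that is, minus the costs, and the equilibrium rates are determined by \cite[Section 2.1]{DST}
\begin{equation}\label{nash}
\partial_\tau w_i=\tfrac12u_i^2+\sum_{j\ne i}u_j\nabla^jw_i,\qquad u_j=(\nabla^jw_j)^+,\qquad w_i(0,\mathbf x)=x_i(m_N+y_i).
\end{equation}
Since $u_i^2=u_i\nabla^iw_i$, the maximum principle gives $|w_i|\le2$, and so $u_i\le4$. From now on $m_N(T)$ is the final mean under these rates.

\subsection{The mean field game}

By \cite[Section 3]{DST}, the final means of the mean field equilibria are the zeros of
\[
F(m)=\frac12\sum_{y=\pm\e}\sign(m+y)\Big[1-\frac{1-\sign(m+y)\,m_0}{(1+T|m+y|)^2}\Big]-m,
\]
extended by continuity to $m=\pm\e$. An equilibrium is \emph{coherent} if $m>0$, and \emph{polarized} if $|m|>\e$. The function $F$ is strictly convex on $[0,\e]$ and concave on $[\e,1]$, and $F(0)>0\ge F(1)$. We denote by $m_*$ its smallest positive zero. With $s=1+2\e T$,
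\begin{gather*}
F(\e)=1-\e-\tfrac12(1-m_0)(1+s^{-2}),\\
F'(\e^-)=T\big(1+m_0+(1-m_0)s^{-3}\big)-1,\qquad F'(\e^+)=T(1-m_0)(1+s^{-3})-1 .
\end{gather*}
If $m_0<\e<\frac{1+m_0}2$, then $F(\e)$ passes from negative to positive as $T$ crosses
\[
T^*=\frac1{2\e}\Big(\sqrt{\frac{1-m_0}{1+m_0-2\e}}-1\Big).
\]

\section{Selected equilibria in the phase diagram}\label{s3}

Region numbers below refer to the phase diagram in \cite[Section 3]{DST}.

\begin{theorem}[Selection past the first bifurcation]\label{th1}
Suppose that
\begin{equation}\label{hyp}
0<m_0<\e<\frac{3+5m_0}8,\qquad F'(\e^+)<0<F'(\e^-)\ \text{ at }T=T^*.
\end{equation}
Then there is $T'>T^*$ such that, for every $T\in(0,T')$, we have $m_*<\e$ and $m_N(T)\to m_*$ in probability.
\end{theorem}

The upper bound on $\e$ is equivalent to $2\e T^*<1$. Under \eqref{hyp} there is one coherent equilibrium for $T<T^*$ [region 9], and there are three for $T^*<T<T'$ [region 7]. Corollary~\ref{cor} shows that \eqref{hyp} can be met for every $m_0\in(0,1)$.

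\begin{theorem}[Selection for strong private fields]\label{th2}
Let $0.99\le\e<1$ and $0<m_0\le1$. Suppose that
\begin{itemize}
\item[(i)] $m_0\le2\e-1$ and $T>0$, or
\item[(ii)] $T\ge\frac12+4\sqrt{1-\e}$.
\end{itemize}
Then $m_*<\e$ and $m_N(T)\to m_*$ in probability.
\end{theorem}

In case (i) the number of equilibria grows from one to five as $T$ increases [regions 9, 8, 4], and the selection is determined for all $T$.

The threshold in (ii) is optimal up to the constant $4$. Indeed, let $m_0=1$, and let $\e-h\in(0,\e)$ be an equilibrium. Then $1-\e+h=1-(1+Th)^{-2}\le2Th/(1+Th)$. Hence $1-\e+Th^2\le(2T-1)h$, which forces $T\ge\frac12+\sqrt{(1-\e)/2}$.

\section{The $N$-player game and the underdog criterion}\label{s4}

Property 3 of \cite[Section 4.2]{DST} asserts that $m_N(T)$ converges to the coherent equilibrium minimizing the expected cost of a player with field $-\e$. That cost is
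\[
J^{(-\e)}(m)=-|m-\e|\,\frac{T|m-\e|+m_0\sign(m-\e)}{1+T|m-\e|}.
\]
It is negative for $m>\e$, and positive when $0<T(\e-m)<m_0$. A polarized coherent equilibrium exists whenever $F(\e)>0$. Therefore $m_*$ is not the equilibrium predicted by Property~3 if
\begin{equation}\label{viol}
F(\e)>0\qquad\text{and}\qquad0<T(\e-m_*)<m_0 .
\end{equation}

\begin{corollary}[Failure of the underdog criterion]\label{cor}
In each of the following cases $m_N(T)\to m_*$ in probability and \eqref{viol} holds, so that Property~3 is false.
\begin{itemize}
\item[(a)] $m_0\in(0,1)$ is arbitrary, $\e$ lies in a nonempty open interval depending on $m_0$, on which \eqref{hyp} holds, and $T-T^*>0$ is small enough.
\item[(b)] $m_0=0.25$, $\e\in\{0.5,0.52\}$, and $T-T^*>0$ is small enough.
\item[(c)] $0.99\le\e<1$, $\e\le m_0\le1$ and $0.9\le T\le1$.
\end{itemize}
In case (c) with $T=1$, the limit is below $0.4$, while Property~3 predicts a value above $0.99$.
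\end{corollary}

Other numerical observations of \cite{DST} are confirmed in our two regimes. The limit is coherent. Since the total cost decreases along the coherent equilibria \cite[Section 4.2]{DST}, the limit is the most expensive of them. Finally, polarization can be lost as the horizon grows. If $0.99\le\e<m_0$, the bound $u_i\le4$ gives $m_N(T)>\e$ with high probability for small $T$, whereas the limit is unpolarized for $T\ge0.9$.

\section{Conclusions}\label{s5}

We have determined the limit of the feedback Nash equilibria in two parts of the phase diagram, and shown that the underdog criterion does not govern it. The proofs indicate why. Next to the unpolarized region, an underdog gains by leaving the majority, because her move pushes the population into that region. The same incentive then appears one step further away. This unravelling can continue even where the underdogs as a group would do better under polarization.

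The selection problem for the full phase diagram remains open. We obtain no rate of convergence, and the time $T'$ in Theorem~\ref{th1} is not explicit.

\appendix
\section{Proof of results}

\subsection*{Notation and three lemmas}

We split the players into four classes according to $(x_i,y_i)$:
\[
a:(-1,\e),\qquad b:(-1,-\e),\qquad c:(1,-\e),\qquad d:(1,\e).
\]
The same letters denote the fractions of players in the classes. Thus $\mu=(a,b,c,d)$ lies in the simplex $\Delta$, and the mean state is $m=1-2a-2b$. The \emph{mirror symmetry} $(x,y)\mapsto(-x,-y)$ exchanges $a$ with $c$ and $b$ with $d$. Let $\Delta_0=\{\mu\in\Delta:b+c=\frac12\}$.

By the law of large numbers, the initial vector converges almost surely to $\mu_0\in\Delta_0$, which has $a=b=\frac{1-m_0}4$. We condition on the initial states and the fields, and regard them as deterministic.

By permutation invariance, the players of a nonempty class $k$ share a payoff $W_k(\tau,\mu)$ and a rate $u_k(\tau,\mu)$. We put $u_k=0$ for an empty class. We write $\nabla^k$ for the increment caused by one flip in class $k$, and
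\[
\A f=\sum_ju_j\nabla^jf-\partial_\tau f
\]
for the drift of $f$ under the Nash dynamics. Equation \eqref{nash} becomes
\begin{equation}\label{W}
\A W_k=-\tfrac12u_k^2+u_k\nabla^kW_k .
\end{equation}

The notation $P_N\to P$ refers to points $P_N=(\tau_N,\mu_N)$ of the $N$-player game, along any subsequence. The limit lies in $[0,\infty)\times\Delta_0$. The process started at $P_N$ is $X_t=(\tau_N-t,\mu(t))$, and $m_f$ is its final mean. For random quantities, $o(1)$ means convergence to zero in probability, uniformly in $t$. We write $f\lesssim g$ if $\E\int_0^{\tau_N}(f-g)^+dt\to0$, and $f\simeq g$ if also $g\lesssim f$.

We use two facts repeatedly.

\medskip\noindent\textbf{Fact 1.} Let $K$ be compact and $g$ continuous. Suppose that $f_N(P_N)\le g(P)+o(1)$ whenever $P_N\to P\in K$. Then, for each $\sigma>0$, we have $f_N\le g+\sigma$ on a neighborhood of $K$ for all large $N$.

This follows by extracting a convergent sequence of counterexamples. Applied to probabilities, it allows us to restart estimates at stopping times.

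\medskip\noindent\textbf{Fact 2.} If $f(\tau,\mu)$ is $C^1$, the martingale part of $f(X_t)$ has variance $O(1/N)$, so it is $o(1)$. In particular, if $u_k\lesssim\bar u(\tau)$ with $\bar u$ continuous, then $\mu_k\exp(-\int_0^\tau\bar u)$ is nondecreasing along the process, up to $o(1)$.

\medskip
Call a compact set $K\subset[0,\infty)\times\Delta_0$ \emph{trapping} if $\operatorname{dist}(X_t,K)=o(1)$ whenever $P_N\to P\in K$. Since $u_k\le4$, every set defined by $\tau\le T$ and constraints $\mu_k\ge\kappa_ke^{4\tau}$ is trapping. We call these sets \emph{elementary}.

For $|m|\le\e$ and $h\ge0$, put
\[
G(\tau,\mu,m)=1-2b-2c+\frac{2c}{(1+\tau(\e-m))^2}-\frac{2a}{(1+\tau(\e+m))^2}-m,\qquad z(\tau,h)=\frac{2h}{1+\tau h}.
\]
Then $G(T,\mu_0,\cdot)=F$ on $[-\e,\e]$, and $\partial_\tau z=-z^2/2$. Let $\OO$ be the set of points $(\tau,\mu)$ at which $G$ has a zero $M\in(-\e,\e)$ with $\partial_mG<0$.

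\begin{lemma}[The unpolarized branch]\label{L1}
The zero $M$ is unique, $\OO$ is open in $[0,\infty)\times\Delta$, and $M$ is smooth on $\OO$. If $G(m_1)>0>G(m_2)$ for some $m_1<m_2$, then the point belongs to $\OO$ and $m_1<M<m_2$.
\end{lemma}

\begin{proof}
The function $\partial_mG$ is convex in $m$. So $\{\partial_mG<0\}$ is an interval, and $G$ is nondecreasing on either side of it. This gives uniqueness and the last assertion. The rest is the implicit function theorem.
\end{proof}

If $F$ is negative somewhere in $(0,\e]$, Lemma~\ref{L1} and the convexity of $F$ give $M(T,\mu_0)=m_*<\e$. This will be the case in both theorems.

\begin{lemma}[Convergence on trapping sets]\label{L2}
Let $K\subset\OO$ be trapping, and let $P_N\to P=(\tau,\mu)\in K$. Then $m_f\to M(P)$ in probability. Moreover, with $h=\e-M(P)$, we have $W_b(P_N)\to h$ and $W_c(P_N)\to h-z(\tau,h)$, whenever these payoffs are defined.
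\end{lemma}

\begin{proof}
Stop the process when it leaves a compact neighborhood of $K$ in $\OO$. This happens with vanishing probability. Put $h_i=|M+y_i|$. Let $\hat u_i=z(\tau,h_i)$ if $x_iy_i<0$, and $\hat u_i=0$ otherwise. Set $U_i=h_i-\hat u_i$, so that $U_i=w_i$ at $\tau=0$.

Let $e_N$ be the largest value of $|w_i-U_i|$ over all players, at the given configuration and its neighbors. Since $(\nabla^iU_i)^+=\hat u_i+O(1/N)$, we have $u_i-\hat u_i=O(e_N+1/N)$.

With $m=M$ held fixed, $G$ is constant along the flow
\[
\dot\tau=-1,\qquad\dot a=-\dot d=-a\,z(\tau,\e+M),\qquad\dot c=-\dot b=-c\,z(\tau,\e-M).
\]
Hence $M$ is constant along this flow, and a Taylor expansion gives $\A M=O(e_N+1/N)$. It follows that $\A U_i=\frac12\hat u_i^2+O(e_N+1/N)$. By \eqref{nash}, $\A w_i=\frac12u_i^2$. Therefore
\[
|w_i-U_i|(P_N)\le C\,\E\int e_N(X_t)\,dt+o(1).
\]

Let $e(\tau)$ be the supremum of $\limsup e_N(P_N)$ over sequences converging to points of $K$ with time coordinate at most $\tau$. It is bounded and nondecreasing. Neighbors of $P_N$ also converge to $P$. So the trapping property, Fact~1 and Fatou's lemma give $e(\tau)\le C\int_0^\tau e$, and thus $e=0$.

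This proves the convergence of the payoffs, and also $\A M\simeq0$. By Fact~2, $M(X_t)=M(P)+o(1)$. Finally, $M=m$ at $\tau=0$.
\end{proof}

The next lemma does not require $K\subset\OO$. Fix a field $y$. Write $W_\pm$ and $u_\pm$ for the payoffs and rates of the classes $(\pm1,y)$, and put $D=W_+-W_-$.

\begin{lemma}[Bounds on the rates]\label{L3}
Let $K$ be a trapping set on which both classes with field $y$ have positive mass. Suppose that $\underline h\le m+y\le\bar h$ on $K\cap\{\tau=0\}$, with $\bar h\ge0$. Let $P_N\to(\tau,\mu)\in K$.
\begin{itemize}
\item[(i)] We have $u_-\lesssim D^+$, $D(P_N)\le\bar z(\tau)+o(1)$ and $u_-\lesssim\bar z$, where $\bar z=2\bar h$. If $\bar h\ge-\underline h$, the same holds with $\bar z(\tau)=\max\{z(\tau,\bar h),\bar h-\underline h\}$.
\item[(ii)] If $\underline h\ge0$ and $\tau\bar h\le1$, then $W_+(P_N)=\E[m_f+y]+o(1)$ and $W_-(P_N)\le o(1)$.
\end{itemize}
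The mirror statements also hold.
\end{lemma}

\begin{proof}
Stop the process when it leaves a small neighborhood of $K$, on which the two masses are bounded below. For $k,l\in\{+,-\}$, both $W_k$ and its drift \eqref{W} are bounded. So the martingale part of $W_k$ has bounded variance, which gives
\[
\E\int N\mu_lu_l(\nabla^lW_k)^2\,dt\le C .
\]
By Cauchy--Schwarz, $u_l\nabla^lW_k\simeq0$. Now $u_-=(D+\nabla^-W_+)^+$ and $u_+=(-D+\nabla^+W_-)^+$. Hence
\begin{equation}\label{comp}
\A W_\pm\simeq-\tfrac12u_\pm^2,\qquad u_-|u_--D|\simeq0,\qquad u_+|u_++D|\simeq0 .
\end{equation}
In particular $u_-\lesssim D^+$, $u_+\lesssim D^-$ and $\A D\simeq\frac12(u_-^2-u_+^2)$. At the final time, $D=2(m_f+y)$.

(i) Fix $\sigma>0$ and let $Y=D-\bar z-\sigma$. We claim that $\mathbf 1_{\{Y>0\}}\A Y\gtrsim0$. On $\{Y>0\}$ we have $D>0$, so $u_+\simeq0$ there. This proves the claim for $\bar z=2\bar h$.

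Consider the second choice of $\bar z$. Along sequences converging to points of $K$, \eqref{comp} gives $W_+\ge\underline h-o(1)$. Also $W_+\le\E|m_f+y|\le\bar h+o(1)$, because the running cost is nonnegative. By Fact~1, near $K$ and on $\{Y>0\}$,
\[
u_-\ge D-(\bar h-\underline h)-\sigma/2\ge\sigma/2 .
\]
So $u_-\simeq D$ on that set, by \eqref{comp}. Since $-\bar z'\le\bar z^2/2$ almost everywhere, we get $\A Y\gtrsim\frac12(D^2-\bar z^2)\ge0$ there. The claim follows.

By convexity, $\A(Y^+)\gtrsim0$. At the final time $Y^+=0$ with probability tending to one. Thus $Y^+(P_N)\to0$, which is the bound on $D$. It holds at every point of $K$, so Fact~1 gives $u_-\lesssim D^+\lesssim\bar z$.

(ii) The mirror version of (i) gives $u_+\simeq0$. The formula for $W_+$ then follows from \eqref{comp}.

The function $f(t,D)=D/(1+tD^+/2)$ is concave and increasing in $D$, and $\partial_tf=-\frac12(D^+)^2\partial_Df$. Since $\A D\lesssim\frac12(D^+)^2$, the drift of $f(t,D(X_t))$ is $\lesssim0$. Therefore
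\[
D(P_N)\ge\E\,z\big(\tau,(m_f+y)^+\big)-o(1)\ge\E[m_f+y]-o(1),
\]
because $z(\tau,h)\ge h$ when $h\ge0$ and $\tau h\le1$. Hence $W_-=W_+-D\le o(1)$.
\end{proof}

\subsection*{Proof of Theorem \ref{th1}: selection past the first bifurcation}

Put
\[
\xi(\tau,\mu)=-G(\tau,\mu,\e)=2b+\frac{2a}{(1+2\e\tau)^2}-(1-\e),\qquad P^*=(T^*,\mu_0).
\]
Then $\xi(P^*)=0$. We first treat points with $\xi>0$, and then cross the surface $\xi=0$ near $P^*$.

\medskip\noindent\textbf{Step 1: an inequality.} Let $q=2\e T\in(0,1]$ and $s=1+q$. For $\alpha\ge0$ set
\[
\bar u_\alpha(\tau)=\max\{z(\tau,2\e+\alpha),\,2\e+2\alpha\},\qquad\Gamma(\alpha)=\exp\Big(-\int_0^T\bar u_\alpha\Big).
\]
Then $\bar u_0=z(\cdot,2\e)$ on $[0,T]$, and $\Gamma(\alpha)\le\Gamma(0)=s^{-2}$. We claim that
\begin{equation}\label{ineq}
(1-e^{-2T\alpha})+(s^{-2}-\Gamma(\alpha))\le2T(1+s^{-3})\,\alpha .
\end{equation}

Let $p=2T\alpha$. The second entry of the maximum is the larger one when $\tau>\tau_0$, where $\tau_0=\e/((\e+\alpha)(2\e+\alpha))$. This happens on a fraction
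\[
\theta\le\Big(\frac T{\tau_0}-1\Big)^+=\Big(q+\frac{3p}2+\frac{p^2}{2q}-1\Big)^+
\]
of $[0,T]$. The $\alpha$-derivative of the first entry is at most $2(1+2\e\tau)^{-2}$, and that of the second is $2$. Hence
\[
-\Gamma'(\alpha)\le2Ts^{-2}\min\{1,s^{-1}+\theta\}=2T\big(s^{-3}+s^{-2}\min\{q/s,\theta\}\big).
\]
Differentiating \eqref{ineq} and using $1-e^{-p}\ge p/(1+p)$, it suffices to show that
\[
\min\{q/s,\theta\}\le s^2p/(1+p).
\]
If $p\ge q$, then $q/s\le p/(1+p)$. If $p<q$, then $\theta\le(q+2p-1)^+\le ps\le s^2p/(1+p)$, where the middle inequality follows from $(1-q)(1-p)\ge0$. This proves \eqref{ineq}.

\medskip\noindent\textbf{Step 2: the side $\xi\ge0$.} Call $P=(T,\mu)$, with $\mu\in\Delta_0$, \emph{admissible} if
\[
0<a\le c,\quad0<b\le d,\quad0<2\e T\le1,\quad\xi(P)\ge0,\quad L:=4\max\{a,b\}\,T(1+s^{-3})<1 .
\]
For such $P$, let $K_\alpha(P)$ be the set of $(\tau,\nu)\in[0,T]\times\Delta_0$ with
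\[
\nu_k\ge\mu_k\exp\Big(-\int_\tau^T\bar u_\alpha\Big)\quad(k=a,c),\qquad\nu_k\ge\mu_ke^{-2\alpha(T-\tau)}\quad(k=b,d).
\]
On $K_\alpha(P)\cap\{\tau=0\}$, inequality \eqref{ineq} gives
\begin{equation}\label{slice}
|m|\le1-2be^{-2T\alpha}-2a\Gamma(\alpha)\le\e+L\alpha .
\end{equation}

Suppose that $K\supset K_\alpha(P)$ is trapping, that all masses are positive on $K$, and that $|m|\le\e+\alpha$ on $K\cap\{\tau=0\}$. Apply Lemma~\ref{L3}(i) with $y=-\e$, $\bar h=\alpha$, and with $y=\e$, $\underline h=-\alpha$, $\bar h=2\e+\alpha$. Together with the mirror statements, this gives $u_b,u_d\lesssim2\alpha$ and $u_a,u_c\lesssim\bar u_\alpha$. By Fact~2, $K_\alpha(P)$ is trapping.

This applies to $\alpha_0=1-\e$ with an elementary set $K$. By \eqref{slice} and induction, it applies to each $\alpha_n=L^n\alpha_0$, with $K=K_{\alpha_{n-1}}(P)$. The decreasing intersection $K_0(P)$ of these compact sets is therefore trapping.

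On $K_0(P)$ we have $G(\cdot,\e)\le-\xi(P)$ and $G(\cdot,-\e)\ge\xi(P)$. So if $\xi(P)>0$, then $K_0(P)\subset\OO$ and Lemma~\ref{L2} applies at $P$.

The quantity $T(1+s^{-3})$ increases with $T$. By \eqref{hyp}, $(T,\mu_0)$ is admissible for all $T\le T^*$. This proves the theorem for $T<T^*$. Moreover, all points of $[0,\infty)\times\Delta_0$ near $P^*$ with $\xi\ge0$ are admissible.

\medskip\noindent\textbf{Step 3: a wave across $\xi=0$.} Since $F(\e)=0<F'(\e^-)$ at $T^*$, Lemma~\ref{L1} gives $P^*\in\OO$. Fix $B$ with $0<B<\e-M(P^*)$, and put $z^*=z(T^*,2\e)$. Define $H=\e-\E[m_f]$ as a function of the starting point, so that $\A H=0$.

We have $|m|\le\e$ on $K_0(P^*)\cap\{\tau=0\}$. So, for every $P_N\to P^*$, we have $H\ge-o(1)$, and Lemma~\ref{L3} gives
\[
W_b=H+o(1),\quad W_c\le o(1),\quad W_d=2\e-H+o(1),\quad W_d-W_a\le z^*+o(1).
\]
Let $\lambda,\sigma>0$ be small constants, chosen below. By Fact~1, there is a closed ball $V\subset\OO$, with center $P^*$ and radius $R\le\sigma$, on which for large $N$
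\begin{equation}\label{loc}
\begin{gathered}
H>-\sigma,\qquad u_b\le\sigma,\qquad u_c\ge H+\nabla^cH-\sigma,\\
W_d-W_a\le z^*+\sigma,\qquad u_a\le z^*+(\nabla^aH)^-+\sigma .
\end{gathered}
\end{equation}
We may also assume that $\e-M>B$ on $V$, and that the points of $V$ with $\mu\in\Delta_0$ and $\xi\ge0$ are admissible.

Let $\ell(r)=(1+e^{-r})^{-1}$ and $\zeta=\sigma R$. Define
\[
f(X)=\xi(X)+\zeta\Big(1-\frac{2|X-P^*|^2}{R^2}\Big),\qquad\Psi=B\,\ell(\lambda Nf)-2\sigma .
\]

\noindent\textbf{Claim.} For suitable $\lambda,\sigma$ and all large $N$, we have $H>\Psi$ on $V$.

\emph{Proof.} First consider points within distance $2/N$ of $\partial V$. If $\xi\ge\zeta/2$, then $H>B>\Psi$, by Step~2, Lemma~\ref{L2} and Fact~1. Otherwise $f\le-\zeta/4$, and $\Psi<-\sigma<H$ for large $N$.

If the claim fails, take a point of $V$ with $H\le\Psi$ and the smallest $\tau$. This point and its neighbors are interior to $V$. So there
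\[
H=\Psi,\qquad\nabla^kH\ge\nabla^k\Psi,\qquad\partial_\tau\Psi\ge\partial_\tau H=\sum_kN\mu_ku_k\nabla^kH .
\]
Let $g=2(1+2\e T^*)^{-2}$. A flip in class $k$ changes $Nf$ by $j_k+O(\sigma)$, where $(j_a,j_b,j_c,j_d)=(-g,-2,2,g)$. In particular $\nabla^a\Psi,\nabla^b\Psi\le0\le\nabla^c\Psi,\nabla^d\Psi$. Then \eqref{loc} yields
\begin{equation}\label{touch}
N^{-1}\partial_\tau\Psi\ge c\,(B\ell-3\sigma)\nabla^c\Psi+b\,\sigma\nabla^b\Psi+a\big(z^*+\sigma+|\nabla^a\Psi|\big)\nabla^a\Psi .
\end{equation}

We have $\ell'\le\ell$, $\ell''=\ell'(1-2\ell)$, $|\ell'''|\le\ell'$ and $\ell'(r+r')\le e^{|r'|}\ell'(r)$. Also $\partial_\tau\xi=-2a(1+2\e\tau)^{-2}z(\tau,2\e)$. Hence
\begin{align*}
\nabla^k\Psi&=B\lambda\ell'\big[j_k+\tfrac12\lambda j_k^2(1-2\ell)+O(\lambda^2+\sigma)\big],\\
\partial_\tau\Psi&=NB\lambda\ell'\big[-agz^*+O(\sigma)\big].
\end{align*}
Insert these into \eqref{touch} and divide by $B\lambda\ell'$. The terms $-agz^*$ cancel, and we obtain
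\[
0\ge cB\ell+\tfrac12\lambda ag^2z^*-C(\lambda\ell+\lambda^2+\sigma),
\]
with $C$ independent of $\lambda,\sigma,N$. The masses $a$ and $c$ are bounded below near $P^*$. Choosing first $\lambda$ and then $\sigma$ small makes the right side positive, a contradiction. \qed

\medskip\noindent\textbf{Step 4: conclusion.} On a smaller ball $V'$ around $P^*$ we have $f\ge\zeta/2$. The Claim and \eqref{loc} give $u_c\ge B-4\sigma$ on $V'$ for large $N$. Lemma~\ref{L3}(i), applied with an elementary set, gives $u_a\lesssim(W_d-W_a)^+$. Thus, as long as the process is in $V'$,
\[
\A\xi=2cu_c-2bu_b+\frac{2\big(du_d-au_a+az(\tau,2\e)\big)}{(1+2\e\tau)^2}\gtrsim\frac B4,
\]
provided that $\sigma$ was chosen small enough. Here we used $c>1/4$ at $P^*$.

The bound on the rates gives $|X_t-X_0|\le C_0t+o(1)$ for a constant $C_0$. Choose $\kappa>0$ so small that
\[
K'=\big\{X\in[0,\infty)\times\Delta_0:\ \xi(X)\le\kappa,\ \ \tfrac B4|X-P^*|\le C_0(\xi(X)+\kappa)\big\}
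\]
lies in the interior of $V'$. By Fact~2, a process whose starting points converge to a point of $K'$ stays within $o(1)$ of $K'$ until $\xi$ reaches $\kappa$.

Hence the union of $K'$ and the sets $K_0(P)$, for $P\in K'$ with $\xi(P)=\kappa$, is trapping. It is compact, lies in $\OO$, and contains $(T,\mu_0)$ for all $T$ near $T^*$. Lemma~\ref{L2} completes the proof. \qed

\subsection*{Proof of Theorem \ref{th2}: strong private fields}

Write $\eta=1-\e=\delta^2$, so that $0<\delta\le0.1$. Put $\tau_1=\frac12+2\delta$ and $\tau_2=\frac12+4\delta\le0.9$, and define
\[
\chi=be^{-2\eta\tau}+ae^{-4\tau},\qquad\chi'=de^{-2\eta\tau}+ce^{-4\tau}.
\]

\noindent\textbf{Step 1: the branch exists for $\tau\ge\tau_1$.} For $\delta\le0.1$,
\[
(\e-3\delta)(1+3\delta\tau_1)^2=1+\delta^2\big(4.25-27.75\delta-32.25\delta^2-126\delta^3-36\delta^4\big)>1 .
\]
So, for $\tau\ge\tau_1$ and $\mu\in\Delta_0$, we have $G(\tau,\mu,\e-3\delta)\le(1+3\delta\tau)^{-2}-(\e-3\delta)<0$. By symmetry, $G(\tau,\mu,-\e+3\delta)>0$. Lemma~\ref{L1} gives
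\begin{equation}\label{big}
[\tau_1,\infty)\times\Delta_0\subset\OO,\qquad|M|<\e-3\delta\ \text{ on this set.}
\end{equation}

\noindent\textbf{Step 2: away from consensus.} From any starting point, $\chi(X_t)\ge\chi(X_0)-o(1)$. We check this term by term, using Fact~2. For the term in $a$, use $u_a\le4$. For the term in $b$, there are three cases, according to the limiting starting point.
\begin{itemize}
\item If $b,c>0$, Lemma~\ref{L3}(i) with an elementary set, $y=-\e$ and $\bar h=\eta$ gives $u_b\lesssim2\eta$.
\item If $b=0$, there is nothing to prove.
\item If $c=0$, apply the first case from the time at which $c$ reaches a small level, and let that level tend to zero.
\end{itemize}
The same holds for $\chi'$. Hence
\[
S_\rho=\{(\tau,\mu)\in[0,\tau_2]\times\Delta_0:\ \chi\ge\rho,\ \chi'\ge\rho\}
\]
is trapping. Since $G(\cdot,\e)\le\eta-2\chi$ and $G(\cdot,-\e)\ge2\chi'-\eta$, we have $S_\rho\subset\OO$ for $\rho>\eta/2$.

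If $m_0\le2\e-1$ and $T\le\tau_2$, then at $(T,\mu_0)$
\[
\chi'\ge\chi\ge\frac\eta2\big(e^{-0.018}+e^{-3.6}\big)>\frac\eta2 .
\]
So Lemma~\ref{L2} proves (i) for $T\le\tau_2$. It remains to prove (ii).

\medskip\noindent\textbf{Step 3: an upper barrier for $W_c$.} Fix $\rho=0.6\eta$, and let
\[
Z=\{\tau\le\tau_2,\ \chi\le\rho\},\qquad Z_N'=\{\tau\le\tau_2,\ \rho\le\chi\le\rho+1/N\}.
\]
All neighbors of points of $Z$ lie in $Z\cup Z'_N$. On $Z$ we have $e^{-2\eta\tau}\ge0.98$, $b\le0.62\eta$ and $a\le0.22$. So $c\ge0.49$ and $d\ge0.27$ there, for large $N$. Using $u_a\le4$, we get
\begin{equation}\label{chi}
\A\chi\ge0.48\,u_c-\rho\,u_b\qquad\text{on }Z .
\end{equation}

Limits of points of $Z_N'$ belong to $S_\rho$. They satisfy $c>a$, so $G(\cdot,0)>0$ and $M>0$. Thus $\tau(\e-M)<1$ at these points. Lemma~\ref{L2}, \eqref{big} and Fact~1 give, for large $N$,
\begin{equation}\label{layer}
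W_c<\eta/2\ \text{ on }Z_N',\qquad W_b>3\delta\ \text{ on }Z_N'\cap\{\tau\ge\tau_1\}.
\end{equation}
The minimum principle in \eqref{nash} also gives $W_b\ge-\eta$ everywhere.

We claim that on $Z$, for large $N$,
\[
W_c<\Phi:=(1+\tau)\eta+5(\rho-\chi).
\]
Note that $\Phi<5\eta$. The inequality holds on $Z_N'$ by \eqref{layer}. It holds at $\tau=0$, where $W_c=\eta-2\chi$. At a contact point with smallest $\tau$, we have $W_c\le\Phi$ at the neighbors, and hence $u_b\le6\eta$. Then \eqref{nash} and \eqref{chi} give
\[
0\le\tfrac12u_c^2+\A\Phi+O(1/N)\le\tfrac12u_c^2-2.4\,u_c-\eta+18\eta^2+O(1/N).
\]
Since $u_c\le4$ and $\eta\le0.01$, the right side is negative for large $N$. This proves the claim. Consequently
\begin{equation}\label{up}
W_c\le5\eta,\qquad u_b\le6\eta\qquad\text{on }Z .
\end{equation}

\noindent\textbf{Step 4: a travelling lower barrier for $W_b$.} Set
\[
r(\tau)=\rho-\frac\delta3(\tau-\tau_1),\qquad\Theta=4\delta\cdot4^{-N(\chi-r(\tau))},\qquad\Psi=3\delta-\Theta .
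\]
We claim that $W_b>\Psi$ on $Z\cap\{\tau\ge\tau_1\}$, for large $N$. The inequality holds at $\tau=\tau_1$, where $\Psi\le-\delta<-\eta$ on $Z$. It holds on $Z_N'\cap\{\tau\ge\tau_1\}$ by \eqref{layer}.

Consider a contact point with smallest $\tau$. There $\Theta\le3\delta+\eta\le3.1\delta$. A flip in class $c$ multiplies $\Theta$ by at most $4^{-0.98}<0.26$. So by \eqref{up},
\[
u_c\ge3\delta-0.26\cdot3.1\delta-5\eta\ge1.69\,\delta .
\]
Put $\gamma=e^{-4\tau}<0.14$. Flips in classes $b$ and $a$ multiply $\Theta$ by at most $4$ and $4^\gamma$, and flips in class $d$ decrease it. By \eqref{nash} and \eqref{up},
\[
\partial_\tau\Psi\ge\partial_\tau W_b\ge N\Theta\big[0.49\cdot1.69\cdot0.74\,\delta-18\eta b-4a(4^\gamma-1)\big].
\]
On the other hand, $\partial_\tau\Psi\le N\Theta\,(\delta/3-4a\gamma)\log4$. Therefore
\[
0.612\,\delta\le\tfrac13\delta\log4+18\eta b+4a\,(4^\gamma-1-\gamma\log4).
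\]
The first term on the right is at most $0.463\delta$, and the second is at most $0.012\delta$. The third is at most $8a\gamma^2\le8\rho\gamma\le0.068\delta$. Their sum is at most $0.543\delta$, a contradiction. The claim follows.

\medskip\noindent\textbf{Step 5: conclusion.} Consider points of $Z$ with $\chi\ge r(\tau)+\eta/40$; these have $\tau>\tau_1$. Step~4 and \eqref{up} give $u_c\ge2\delta$ there, for large $N$. By \eqref{chi},
\begin{equation}\label{drift}
\A(\chi-r)\ge0.96\,\delta-6\eta\rho-\delta/3>0
\end{equation}
at these points. The same holds for $\chi'$ by symmetry. For $T\ge\tau_2$, let
\[
K=\big\{(\tau,\mu)\in[0,T]\times\Delta_0:\ \min\{\chi,\chi'\}\ge\min\{\rho,\ r(\tau)+\eta/20\}\big\}.
\]
Since $r(\tau_2)+\eta/20<0$, the constraint is void for $\tau\ge\tau_2$. In particular $(T,\mu_0)\in K$. For $\tau\le\tau_1$ the set $K$ coincides with $S_\rho$. So $K\subset\OO$, by Step~2 and \eqref{big}.

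Finally, $K$ is trapping. Once $\tau\le\tau_2$, \eqref{drift} and Fact~2 keep $\chi\ge r+\eta/20-o(1)$ until $\chi$ first reaches $\rho$. From then on, Step~2 keeps $\chi\ge\rho-o(1)$. The same applies to $\chi'$. Lemma~\ref{L2} now gives $m_N(T)\to M(T,\mu_0)=m_*$. \qed

\subsection*{Proof of Corollary \ref{cor}: failure of the underdog criterion}

Under \eqref{hyp}, $m_*$ is continuous in $T$ at $T^*$, and $F(\e)>0$ for $T>T^*$. For (a) and (b) it therefore suffices to check \eqref{hyp}, together with $T^*(\e-m_*)<m_0$ at $T=T^*$.

(a) Parametrize $\e\in(m_0,\frac{3+5m_0}8)$ by $s=1+2\e T^*\in(1,2)$, so that $2\e=1+m_0-(1-m_0)s^{-2}$. At $T=T^*$, the derivative $F'(\e^-)$ has the sign of
\[
\frac{1-m_0}{1+m_0}-\varphi(s),\qquad\varphi(s)=\frac{(2-s)s^3}{2s-1}.
\]
Since $\varphi'(s)=-6s^2(s-1)^2/(2s-1)^2$, the function $\varphi$ decreases from $1$ to $0$ on $[1,2]$. So $F'(\e^-)$ vanishes at a unique $s_0\in(1,2)$ and is positive for $s>s_0$. At $s_0$ we have $F'(\e^+)=-2m_0T^*<0$. Hence \eqref{hyp} holds for $s$ slightly above $s_0$.

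At $s_0$, the strictly convex function $F|_{[0,\e]}$ has a double zero at $\e$, so it is positive on $[0,\e)$. It follows that $\e-m_*\to0$ as $s\downarrow s_0$. Thus $T^*(\e-m_*)<m_0$ for $s$ close to $s_0$.

(b) Both values of $\e$ are below $(3+5m_0)/8=17/32$. At $T=T^*$, the formulas of Section~\ref{s2} give, to three decimals,
\[
\begin{array}{c|cccc}
\e&T^*&F'(\e^+)&F'(\e^-)&F(1/4)\\\hline
0.50&0.732&-0.345&0.021&0.040\\
0.52&0.856&-0.263&0.165&0.026
\end{array}
\]
So \eqref{hyp} holds. By convexity, $F\le0$ on $[m_*,\e]$, and therefore $m_*>1/4$. Hence $T^*(\e-m_*)<0.86\cdot0.27<1/4$.

(c) Theorem~\ref{th2}(ii) applies. We have $F(\e)>m_0-\e\ge0$ if $m_0<1$, and $F(\e)=1-\e>0$ if $m_0=1$. Every $m\in(0,\e)$ satisfies $0<T(\e-m)<\e\le m_0$. So \eqref{viol} holds, and the coherent minimizer of $J^{(-\e)}$ exceeds $\e\ge0.99$. For $T=1$ we have $F(0.4)\le1.59^{-2}-0.4<0$, so $m_*<0.4$. \qed

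\end{document}
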